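\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\BSTC}{\mathsf{BSTC}}
\newcommand{\WARP}{\mathsf{WARP}}
\newcommand{\ch}{\mathtt{c}}
\newcommand{\best}{\operatorname{top}}
\newcommand{\terms}{\mathcal{T}_{\varphi}}

\title{\bf A Short Proof of NP-Completeness for Boolean\\ Set Theory with a Choice Correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A total choice on a set $U$ selects a nonempty part of every nonempty subset of $U$.
The quantifier-free language $\BSTC$ describes such a choice by means of Boolean set operations, singletons, equality, and inclusion.
Cantone, Giarlotta, and Watson studied its satisfiability problem under four semantics, in which the choice is subject to no axiom, to axiom $(\alpha)$, to axiom $(\beta)$, or to the weak axiom of revealed preference ($\WARP$).
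They proved NP-completeness in each case, assuming for $(\alpha)$ and $\WARP$ a constant bound on the number of choice terms.
We give a short, self-contained proof for all four semantics, which needs no such bound.
A model is restricted to quadratically many of its elements, and its choice is rebuilt there by a rule computable in polynomial time.
For $(\alpha)$ and $\WARP$, a single greedy construction supplies the rule and tells which elements must be kept.

\medskip
\noindent\textbf{Keywords:} NP-completeness; small model property; choice; axioms of choice consistency; $\WARP$.
\end{abstract}

\section{Introduction}

This paper concerns the complexity of reasoning about the choices of an agent.
The agent is described by a map $c$ that assigns to each menu $A$ a nonempty set $c(A)\subseteq A$ of acceptable items.
In revealed preference theory, the consistency of such a map is judged by axioms that compare its values on different menus.
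Three of the best known are Chernoff's axiom $(\alpha)$~\cite{Che54}, Sen's axiom $(\beta)$~\cite{Sen71}, and their conjunction $\WARP$, which goes back to Samuelson~\cite{Sam38}.

Cantone, Giarlotta, and Watson~\cite{CGW17} brought these axioms into computable set theory (see~\cite{COP01} for the field) by adding a choice symbol to Boolean set theory with singletons.
Their main result is that satisfiability in the resulting language $\BSTC$ is NP-complete when the choice is unrestricted or subject to $(\beta)$; under $(\alpha)$ or $\WARP$, it is in NEXPTIME, and is NP-complete if the number of choice terms is bounded by a constant.
A sequel with Maugeri~\cite{CGMW23} gives a NEXPTIME bound for the different semantics of rationalizable choices, which we do not consider.

The proof in~\cite{CGW17} first characterizes the partial choices that can be \emph{lifted}, that is, extended to total choices satisfying a given axiom.
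For $\WARP$, the characterization involves Noetherian preorders on the regions of an Euler diagram, and its proof is deferred to an extended version.
It is then applied to formulae in a normal form, through an analysis of their ``places''.
With $k$ choice terms, there may be exponentially many regions, and the treatment of $(\alpha)$ uses $2^k-1$ nonemptiness conditions.

We prove that \emph{satisfiability of $\BSTC$-formulae is NP-complete under each of these four semantics, with or without a bound on the number of choice terms} (Theorem~\ref{thm:main}).
This contains all the complexity bounds of~\cite{CGW17}.
The proof uses no normal form, no Euler diagram, and no characterization of liftability, and the only result it imports is the NP-hardness of propositional satisfiability~\cite{Coo71}.
Its main step is the following.
Given $k$ menus, apply the choice to their union, discard the menus that meet the result, and repeat.
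This yields a list of at most $k$ sets, which replaces both the preorder on regions and the nonemptiness conditions.

Several ingredients have antecedents.
The discarding procedure follows the pattern of Pearl's System~Z~\cite{Pea90} and of the ranking of conditionals by Lehmann and Magidor~\cite{LM92}.
The list it produces reflects two classical facts: a total choice satisfying $\WARP$ maximizes a total preorder~\cite{Arr59}, and a total choice on a finite set satisfying $(\alpha)$ always selects the maximum of some fixed linear order (see~\cite{Deb83,Mou85} for this circle of ideas).
Shrinking a model to a set of witnesses is a standard technique.
In particular, our $\WARP$ case is close in spirit to the NP bounds of Friedman and Halpern~\cite{FH94} for conditional logics.
Finally, the use of connected components to lift $(\beta)$ is taken from~\cite{CGW17}; we prove the version we need.

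Section~\ref{sec:prelim} constructs the list, Section~\ref{sec:lift} gives the four lifting rules, and Section~\ref{sec:sat} proves the main theorem.
Section~\ref{sec:concl} concludes.

\section{Preliminaries on choices and priority lists}\label{sec:prelim}

Let $U$ be a nonempty set, possibly infinite.
Its nonempty subsets are called \emph{menus}.

\begin{definition}
A \emph{choice} on $U$ is a map $c$, defined on a (possibly empty) family of menus, such that $\emptyset\neq c(A)\subseteq A$ for every $A$ in its domain.
It is \emph{total} if it is defined on all menus.
\end{definition}

In the following axioms, $A$ and $B$ range over the menus in the domain of $c$ with $A\subseteq B$:
\begin{center}
\begin{tabular}{ll}
\textbf{axiom $(\alpha)$:} & $A\cap c(B)\subseteq c(A)$;\\[2pt]
\textbf{axiom $(\beta)$:} & if $c(A)\cap c(B)\neq\emptyset$, then $c(A)\subseteq c(B)$;\\[2pt]
$\WARP$\textbf{:} & if $A\cap c(B)\neq\emptyset$, then $c(A)=A\cap c(B)$.
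\end{tabular}
\end{center}
The third is equivalent to the conjunction of the first two.\footnote{That $\WARP$ implies $(\alpha)$ and $(\beta)$ is immediate. Conversely, let $A\cap c(B)\neq\emptyset$. By $(\alpha)$ this set lies in $c(A)$, so $c(A)$ meets $c(B)$, and $(\beta)$ gives $c(A)\subseteq A\cap c(B)$.}
Throughout, $\sigma$ stands for one of $0,\alpha,\beta,\WARP$.
A \emph{$\sigma$-choice} is a choice satisfying the corresponding axiom, where $0$ means that no axiom is imposed.

\begin{definition}
A \emph{priority list} on $U$ is a finite sequence $L=(L_1,\dots,L_m)$ of subsets of $U$ with $L_m=U$.
For a menu $X$, put
\[
\best_L(X):=X\cap L_j,\qquad\text{where $j$ is least such that }X\cap L_j\neq\emptyset.
\]
\end{definition}

The map $\best_L$ is a total choice, and it satisfies $\WARP$, hence also $(\alpha)$.
Indeed, let $X\subseteq Y$ be menus, and let $L_j$ be the first entry that meets $Y$.
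No earlier entry meets $X$.
So, if $X$ meets $\best_L(Y)$, then $\best_L(X)=X\cap L_j=X\cap\best_L(Y)$.

The next definition names the data that we shall extract from a model.

\begin{definition}\label{def:coherent}
Let $t$ be a choice with domain $\Delta$, and let $L$ be a priority list on the same set.
The pair $(t,L)$ is always \emph{$0$-coherent}. It is
\begin{itemize}
\item \emph{$\alpha$-coherent} if $t$ satisfies $(\alpha)$ and $\best_L(A)\subseteq t(A)$ for all $A\in\Delta$;
\item \emph{$\beta$-coherent} if $t$ satisfies $(\beta)$;
\item \emph{$\WARP$-coherent} if $\best_L(A)=t(A)$ for all $A\in\Delta$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:list}
Let $c$ be a total $\sigma$-choice on $U$, and let $\Omega$ be a finite family of menus.
There is a priority list $L$ of length at most $|\Omega|+1$ such that $(c|_\Omega,L)$ is $\sigma$-coherent.
\end{lemma}

\begin{proof}
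The restriction $c|_\Omega$ inherits the axioms satisfied by $c$.
Hence $L=(U)$ will do if $\sigma\in\{0,\beta\}$ or $\Omega=\emptyset$.
In the remaining cases we use induction on $|\Omega|$. Put
\[
S:=\bigcup\Omega,\qquad \Omega_1:=\{A\in\Omega: A\cap c(S)=\emptyset\}.
\]
Since $\emptyset\neq c(S)\subseteq S$, the family $\Omega_1$ is smaller than $\Omega$.
Take a list $K$ for $\Omega_1$, and form $L$ by placing $c(S)$ in front of $K$.
For $A\in\Omega_1$, we have $\best_L(A)=\best_K(A)$, which is as required.
For $A\in\Omega\setminus\Omega_1$, we have $\best_L(A)=A\cap c(S)\neq\emptyset$.
This set is contained in $c(A)$ under $(\alpha)$, and equals $c(A)$ under $\WARP$.
\end{proof}

\section{Liftings}\label{sec:lift}

We now pass from a pair back to a total choice.
In this section $W=\{1,\dots,N\}$ with $N\geq1$, $t$ is any choice on $W$, $\Delta$ is its domain, and $L$ is any priority list on $W$.
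Subsets of $W$ are written as strings of $N$ bits, and $t$ as the table of the pairs $(A,t(A))$ with $A\in\Delta$.

For a menu $X\subseteq W$, let $G_X$ be the graph on $X$ in which two distinct items are adjacent if both lie in $t(B)$ for some $B\in\Delta$ with $B\subseteq X$. Define
\begin{align*}
d_0(X)&:= t(X)\text{ if }X\in\Delta,\text{ and }X\text{ otherwise};\\
d_\alpha(X)&:=\best_L(X)\cup\bigcup\{X\cap t(B): B\in\Delta,\ X\subseteq B\};\\
d_\beta(X)&:=\text{the connected component of $G_X$ containing }\min d_0(X);\\
d_{\WARP}(X)&:=\best_L(X).
\end{align*}
Each of these is a nonempty subset of $X$.
Each is computed from $t$, $L$, and $X$ in polynomial time by scanning the table and the list, followed for $d_\beta$ by a graph search.

\begin{lemma}\label{lem:lift}
For every pair $(t,L)$, the map $d_\sigma$ is a total $\sigma$-choice on $W$.
If $(t,L)$ is $\sigma$-coherent, then $d_\sigma$ extends $t$.
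\end{lemma}

For $\sigma=0$ this holds by definition.
So it does for $\sigma=\WARP$, since $\best_L$ satisfies $\WARP$.
The other two cases are checked below.

\subsection{Lifting under axiom $(\alpha)$}

Let $X\subseteq Y$ be menus, and let $u\in X\cap d_\alpha(Y)$.
If $u\in\best_L(Y)$, then $u\in\best_L(X)$, because $\best_L$ satisfies $(\alpha)$.
Otherwise $u\in t(B)$ for some $B\in\Delta$ that contains $Y$, and therefore contains $X$.
Either way $u\in d_\alpha(X)$, so $d_\alpha$ satisfies $(\alpha)$.

Suppose that $(t,L)$ is $\alpha$-coherent, and let $A\in\Delta$.
By coherence, every set in the union defining $d_\alpha(A)$ is contained in $t(A)$.
The set given by $B=A$ is $t(A)$ itself, so $d_\alpha(A)=t(A)$.\qed

\subsection{Lifting under axiom $(\beta)$}

Let $X\subseteq Y$ be menus.
Then $G_X$ is a subgraph of $G_Y$, so a component of $G_X$ is contained in any component of $G_Y$ that it meets.
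Thus $d_\beta$ satisfies $(\beta)$.

Suppose that $t$ satisfies $(\beta)$, and let $A\in\Delta$.
The set $t(A)$ is a clique of $G_A$.
No edge of $G_A$ leaves it: if $B\in\Delta$, $B\subseteq A$, and $t(B)$ meets $t(A)$, then $t(B)\subseteq t(A)$.
Hence $t(A)$ is a component of $G_A$.
It contains $\min d_0(A)$, so $d_\beta(A)=t(A)$.\qed

\section{The satisfiability problem under the four semantics}\label{sec:sat}

We recall the language of~\cite{CGW17}, and then treat its four semantics together.

\subsection{Syntax of $\BSTC$}

There are individual variables $x,y,\dots$ and set variables $X,Y,\dots$.
\emph{Set terms} are generated by the grammar
\[
T::= X\mid\varnothing\mid\{x\}\mid T\cup T\mid T\cap T\mid T\setminus T\mid\ch(T).
\]
Those of the form $\ch(T)$ are \emph{choice terms}; they may be nested.
A \emph{formula} is a propositional combination of \emph{atoms} $T_1=T_2$ and $T_1\subseteq T_2$.
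The expressions $x\in T$ and $x=y$ abbreviate $\{x\}\subseteq T$ and $\{x\}=\{y\}$.

\subsection{Semantics of $\BSTC$}

A \emph{$\sigma$-assignment} $M$ consists of a nonempty universe $U$, values $x^M\in U$ and $X^M\subseteq U$ for the variables, and a total $\sigma$-choice $c$ on $U$.
The value $T^M$ of a term is obtained by reading $\ch$ as $c$ and the other symbols as usual.
We call $M$ a \emph{$\sigma$-model} of a formula $\varphi$ if every argument of $\ch$ in $\varphi$ has a nonempty value and $\varphi$ evaluates to true.\footnote{A choice is undefined at $\emptyset$. Nonemptiness of the arguments is enforced in~\cite{CGW17} by the ``choice conditions'' added to every formula. If one prefers to allow empty arguments and set $c(\emptyset):=\emptyset$, the proof below still applies: omit $\emptyset$ from $\Omega$, and set $d_\sigma(\emptyset):=\emptyset$.}
A formula is \emph{$\sigma$-satisfiable} if it has a $\sigma$-model.

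\subsection{The decision problem}

Fix a formula $\varphi$.
Let $\terms$ consist of $\varnothing$ and all set terms occurring in $\varphi$, subterms included.
Put $n:=|\terms|$, and let $k\leq n-1$ be the number of choice terms in $\terms$.

\begin{definition}
A \emph{certificate} for $\varphi$ consists of a set $W=\{1,\dots,N\}$ with $1\leq N\leq n^2$, values over $W$ for the variables of $\varphi$, a choice on $W$ defined on at most $k$ menus, and a priority list on $W$ of length at most $k+1$.
It is \emph{$\sigma$-accepted} if these values give a $\sigma$-model of $\varphi$ when $\ch$ is read as the map $d_\sigma$ built from the choice and the list.
\end{definition}

\begin{lemma}\label{lem:small}
The formula $\varphi$ is $\sigma$-satisfiable if and only if it has a $\sigma$-accepted certificate.
\end{lemma}

\begin{proof}
Sufficiency holds by definition.
For necessity, let $M$ be a $\sigma$-model of $\varphi$, with universe $U$ and choice $c$. Put
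\[
\mathcal{S}:=\{T^M:T\in\terms\},\qquad \Omega:=\{T^M:\ch(T)\in\terms\}.
\]
Thus $\mathcal S$ contains $\emptyset$, as well as $A$ and $c(A)$ for each $A\in\Omega$.
Lemma~\ref{lem:list} gives a list $L=(L_1,\dots,L_m)$ with $m\leq k+1$ such that $(c|_\Omega,L)$ is $\sigma$-coherent.
Form $W\subseteq U$ by taking
\begin{itemize}
\item[(i)] one element of $P\setminus Q$, for all $P,Q\in\mathcal S$ with $P\not\subseteq Q$;
\item[(ii)] one element of $\best_L(A)$, for each $A\in\Omega$;
\item[(iii)] one arbitrary element of $U$.
\end{itemize}
Then $1\leq|W|\leq n(n-1)+k+1\leq n^2$.
After renaming the elements of $U$, we may suppose that $W=\{1,\dots,N\}$.

Write $P':=P\cap W$ for $P\subseteq U$, and let $L':=(L_1',\dots,L_m')$, which is a priority list on $W$.
By (i),
\begin{equation}\label{eq:incl}
P\subseteq Q\iff P'\subseteq Q'\qquad(P,Q\in\mathcal S).
\end{equation}
In particular, $P\mapsto P'$ is injective on $\mathcal S$, and sends its nonempty members to nonempty sets.
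So $t(A'):=c(A)'$, for $A\in\Omega$, is a well-defined choice on $W$.
Moreover,
\begin{equation}\label{eq:top}
\best_{L'}(A')=\best_L(A)'\qquad(A\in\Omega).
\end{equation}
Indeed, if $L_j$ is the first entry of $L$ that meets $A$, then $L_j'$ meets $A'$ by (ii), and no earlier entry of $L'$ does.

We claim that $(t,L')$ is $\sigma$-coherent.
Let $A,B\in\Omega$ with $A'\subseteq B'$, so that $A\subseteq B$ by~\eqref{eq:incl}.
If $c$ satisfies $(\alpha)$, then $A\cap c(B)\subseteq c(A)$, and intersecting with $W$ gives $A'\cap t(B')\subseteq t(A')$.
If $c$ satisfies $(\beta)$ and $t(A')$ meets $t(B')$, then $c(A)$ meets $c(B)$, whence $c(A)\subseteq c(B)$ and $t(A')\subseteq t(B')$.
Finally, by~\eqref{eq:top}, an inclusion or equality between $\best_L(A)$ and $c(A)$ passes to $\best_{L'}(A')$ and $t(A')$.
This covers every clause of Definition~\ref{def:coherent}, and the claim follows.

By Lemma~\ref{lem:lift}, the total $\sigma$-choice $d_\sigma$ built from $(t,L')$ therefore satisfies
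\begin{equation}\label{eq:commute}
d_\sigma(A')=c(A)'\qquad(A\in\Omega).
\end{equation}
Let $M'$ be the assignment with universe $W$ and choice $d_\sigma$ that gives the variables of $\varphi$ the values $x^{M'}:=x^M$ and $X^{M'}:=(X^M)'$.
Here $x^M\in W$ by (i), since $\{x^M\}$ and $\emptyset$ belong to $\mathcal S$.
By induction on terms,
\[
T^{M'}=(T^M)'\qquad(T\in\terms).
\]
The base cases hold by definition, the Boolean operations commute with intersection with $W$, and the case of a choice term is~\eqref{eq:commute}, in which $A'\neq\emptyset$.
By~\eqref{eq:incl}, each atom of $\varphi$ has the same truth value in $M'$ as in $M$.
Hence $W$, the values of the variables in $M'$, $t$, and $L'$ form a $\sigma$-accepted certificate.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under each of the unrestricted, $(\alpha)$-, $(\beta)$-, and $\WARP$-semantics, the satisfiability problem for $\BSTC$-formulae is NP-complete.
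It remains NP-complete when the number of choice terms is bounded by any fixed constant, zero included.
\end{theorem}

\begin{proof}
A certificate lists $O(n)$ elements and subsets of a set of size at most $n^2$, so it has $O(n^3)$ bits.
To verify it, check that the table is a choice and that the list ends with $W$.
Coherence need not be checked, since $d_\sigma$ is a total $\sigma$-choice in any case (Lemma~\ref{lem:lift}).
Then evaluate the terms of $\varphi$ from the inside out, rejecting if an argument of $\ch$ is empty, and evaluate $\varphi$.
This takes polynomial time, as each value of $d_\sigma$ does.
By Lemma~\ref{lem:small}, the problem is in NP.

For hardness, replace each letter $p$ of a propositional formula by the atom $X_p=\varnothing$.
These atoms can take any combination of truth values over a one-element universe, whose only total choice satisfies all the axioms.
So the new formula, which has no choice terms, is $\sigma$-satisfiable exactly when the original one is satisfiable.
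\end{proof}

The following example shows why the elements in (ii) are kept along with the usual witnesses in (i).
Selected items are underlined.

\begin{example}
On $U=\{1,2,3,4\}$, consider the choice defined on three menus by
\[
\underline{1}\,2\,\underline{4},\qquad \underline{2}\,3\,\underline{4},\qquad 1\,\underline{3}\,\underline{4}.
\]
With the list $(\{4\},U)$ it forms an $\alpha$-coherent pair, so it extends to a total choice satisfying $(\alpha)$.
The set $\{1,2,3\}$ witnesses every non-inclusion among the three menus, their choice sets, and $\emptyset$.
However, restriction to it leaves $\underline{1}\,2$, $\underline{2}\,3$, and $1\,\underline{3}$.
Every item is now rejected somewhere, so $(\alpha)$ allows nothing to be selected from $\{1,2,3\}$.
Clause (ii) prevents this by retaining the item $4$.
\end{example}

\section{Conclusions}\label{sec:concl}

Under each of the four semantics considered, a satisfiable formula with $n$ set terms (counting $\varnothing$) has a model with at most $n^2$ elements, whose choice is described by a short table and a short list.
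NP-completeness follows at once, with no bound on the number of choice terms.
The lifting characterizations of~\cite{CGW17}, which also cover infinite families of menus, keep their own interest, but the complexity result does not depend on them.

The proof of Lemma~\ref{lem:small} uses little about the particular axioms.
It needs a short description of a choice on finitely many menus that survives restriction to a small set, together with an efficient rule for extending that description.
It would be natural to look for such descriptions under other semantics, beginning with the rationalizable choices of~\cite{CGMW23}.

\end{document}
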